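# Limits of Event-Triggered Communication for Distributed Optimization on Large Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Event-triggered versions of Nesterov's scheme keep its convergence rate and save messages in experiments. We ask whether any trigger rule can lower the order of the number of messages when every agent has at most three neighbors. In the worst case over networks, this is impossible for methods whose number of rounds is bounded independently of the network size. To reach the accuracy $L\|x^*\|^2/k^2$ of $k$ accelerated iterations for convex quadratic functions, they must send $\Omega(k)$ messages per link on average. The bound holds for arbitrary randomized protocols, which may use messages of unlimited size and draw conclusions from silence. Under the same restriction we obtain $\Omega(\sqrt\kappa\log(1/\epsilon))$ for large condition numbers $\kappa$ and small relative errors $\epsilon$, and $\Omega(1/\epsilon)$ for separable problems with coupling constraints. The hard networks are exponentially large in the number of rounds, and a restriction on the rounds is necessary. With $N$ agents, four large messages per link on average suffice in $O(k\log N)$ rounds, and this number of rounds is optimal for large $k$ and $N\ge k^2$.

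**Keywords** distributed optimization · convex optimization · event-triggered communication · local communication · message complexity · lower bounds · Ramanujan graphs

## 1 Introduction

**Motivation.** Meinel, Ulbrich, and Albrecht [12] equip Nesterov's first order scheme [14] with event-triggered communication. In their algorithm DNA-EC, each agent controls a block of the decision variable and exchanges it with its neighbors in the information dependency graph (IDG), which records the blocks that each partial gradient depends on. A block is transmitted only if it has moved by more than a threshold. They prove that the rate $O(1/k^2)$ is preserved, and they obtain the complexity $O(1/\epsilon)$ for a dual decomposition variant, the DPCA-EC. Their intended setting is a large network whose IDG has bounded degree.

The savings in [12] are established numerically. In the runs that meet the prescribed accuracy, between a third and a half of all messages are avoided. This raises the question whether a better rule could save more than a constant factor. Can the accuracy of $k$ iterations be reached on every IDG of bounded degree with $o(k)$ messages per link?

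We give a quantitative answer. Suppose that $M$ rounds and an average of at most $K\ge1$ messages per link suffice on all networks with at most $N\ge k$ agents and degree at most three. Then

$$K\;\ge\;c\,k\,\min\Big\{1,\ \frac{\log_2(N/k)}{k+M}\Big\} \tag{1}$$

for an absolute constant $c>0$. If $M$ is any function of $k$ alone, periodic communication is therefore optimal up to a constant factor on sufficiently large networks.

Earlier lower bounds concern other resources. Arjevani and Shamir [3], Scaman et al. [17], and, for partitioned variables, Chen, Luo, and Zhang [8] bound the number of rounds for structured classes of methods. Ouyang and Xu [15] bound the number of oracle calls for problems with linear constraints. Such bounds do not determine the traffic per link. On a path, which is the IDG of Nesterov's tridiagonal worst-case function, $O(k)$ rounds and $O(1)$ large messages per link suffice (Remark 4.0.3).

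Tsitsiklis and Luo [18] count bits between two processors. Pandurangan, Peleg, and Scquizzato [16] transfer bit lower bounds to synchronous networks, where silence is informative, but bit counts do not limit the number of arbitrarily long messages. For such messages, Dufoulon et al. [9] prove lower bounds for graph problems in which the agents do not know their neighbors, and Bitton et al. [5] simulate $k$ rounds in $O(k)$ rounds with $\tilde O(kN^{1+\varepsilon})$ messages. In control theory, Antunes and Hespanha [2] show that event triggering cannot improve on periodic sampling with respect to the $\ell_2$ gain of a single loop.

In contrast, our networks are known to all agents, each agent has one private bit, and neither computation nor message contents are restricted. We know of no earlier lower bound on the traffic per link in this setting that grows with the required accuracy.

**Contents.** In section 2 we define the protocols and show that, on a Ramanujan graph of large girth, $K$ messages per link reveal almost nothing about the sum of the data at distance $r\gg K$. The argument plays second against fourth moments. Rare messages can transport variance only if that variance is concentrated on rare events, and expansion prevents this concentration.

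In section 3 we construct optimization problems whose solutions depend on such sums and derive the lower bounds for both problem classes of [12]. In section 4 we prove (1) and compare it with an upper bound obtained from the sparse covers of Awerbuch and Peleg [4].

## 2 Information flow under event-triggered communication

### 2.1 Protocols and networks

The agents are the nodes of a connected graph. Each edge $uw$ gives two *links*, $e=(u,w)$ and $\bar e=(w,u)$. The graph and all problem data other than the agents' private data are common knowledge.

**Definition 2.1.1** *A protocol runs for $M$ synchronous rounds. In round $t$, agent $u$ places a symbol $\sigma_e^t$ on each link $e$ leaving $u$. This symbol is either silence or an arbitrary message. It may depend on the private data of $u$, on the symbols received before round $t$, and on a random seed that is shared by all agents and independent of the data. After round $M$, each agent $v$ outputs its block $\hat x_v$. The load of the protocol is the expected total number of messages divided by the number of links.*

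The DNA-EC with any thresholds is a protocol. So is the DPCA-EC if each agent manages the multipliers of its own constraints. The load does not bound the distance over which information can travel:

**Example 2.1.2** *Let the private data be bits $b_v=\pm1$. Agents with $b_v=1$ notify their neighbors in round 1. Every other agent does so once, after first being notified. The load is at most 1, and an agent that hears nothing for $r$ rounds knows all bits within distance $r$.*

We work with the following networks and data.

**Assumptions 2.1.3** *Let $\rho\ge40$ be an integer.*

1. *The graph $G=(V,E)$ is 3-regular, has $n$ nodes, and has girth at least $4\rho+100$.*
2. *Apart from a simple eigenvalue 3, all eigenvalues of its adjacency matrix lie in $[-2\sqrt2,2\sqrt2]$.*
3. *The private datum of agent $v$ is $b_v$, where $b$ is uniform on $\{-1,1\}^V$.*

For every even $d$, Morgenstern [13] constructs a 3-regular graph with property 2, with $n=2^{3d}-2^d$ nodes, and with girth at least $\frac23\log_2n$. Taking $d=2\rho+52$ shows that the assumptions can be met with

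$$n\le2^{10\rho}. \tag{2}$$

For $e=(u,w)$, let $V_e$ be the set of nodes reached from $u$ by paths of length at most $\rho$ that avoid the edge $uw$. A protocol has *range* $\rho$ if, for each value of the seed, there are functions $\phi_e^t$ such that

$$\sigma_e^t=\phi_e^t\big(b|_{V_e},\sigma_{\bar e}^1,\dots,\sigma_{\bar e}^{t-1}\big)\quad\text{for all } e,\ t,\ b. \tag{3}$$

Every protocol with $M\le\rho$ has range $\rho$. Indeed, information moves by one edge per round, and $V_e$ is attached to the rest of $G$ only through $uw$ and at distance $\rho$ from $u$.

Let $S$ be a signed adjacency matrix of $G$, that is, a symmetric matrix with entries $\pm1$ on the edges and zeros elsewhere. Write $s(v,a)$ for the product of the signs along the shortest path from $v$ to $a$. For $0\le r\le\rho$ and $e=(u,w)$ we set

$$Z_v^r=n_r^{-1/2}\!\!\sum_{\operatorname{dist}(v,a)=r}\!\!s(v,a)\,b_a,\qquad Z_e^r=2^{-r/2}\!\!\sum_{a\in V_e,\ \operatorname{dist}(u,a)=r}\!\!s(u,a)\,b_a,$$

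where $n_0=1$ and $n_r=3\cdot2^{r-1}$ for $r\ge1$. These variables have mean 0, variance 1, and fourth moment at most 3.

### 2.2 What the agents learn about distant data

In this subsection Assumptions 2.1.3 hold, and the protocol is deterministic and has range $\rho$. The probability space is therefore finite.

Let $\mathcal T_e(t)$ be the $\sigma$-algebra generated by the symbols on $e$ and $\bar e$ up to round $t$. For $I\subseteq V$, let $\mathcal F_I(t)$ be generated by $b|_I$ and the symbols entering $I$ up to round $t$. It determines all symbols sent by agents in $I$ up to round $t+1$.

Let $\Omega_e(t)$ be the set of patterns $\xi\in\{-1,1\}^{V_e}$ with $\phi_e^\tau(\xi,\sigma_{\bar e}^1,\dots,\sigma_{\bar e}^{\tau-1})=\sigma_e^\tau$ for all $\tau\le t$. We denote the mean of $Z_e^r$ over $\Omega_e(t)$ by $m_e^r(t)$.

We need three lemmas. The first is a form of the rectangle property from communication complexity [10].

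**Lemma 2.2.1** *Let $I$ be a ball of radius less than 40, and let $e_1,\dots,e_l$ be the links entering $I$. Let $t\ge1$ and $t_1,\dots,t_l\in\{t-1,t\}$. Let $\mathcal F$ be generated by $b|_I$ and by the symbols on each $e_i$ up to round $t_i$. Then*

$$\mathbb E[Z_{e_i}^r\mid\mathcal F]=m_{e_i}^r(t_i)\quad\text{for } i=1,\dots,l.$$

*Proof* By the girth assumption, the sets $I,V_{e_1},\dots,V_{e_l}$ are disjoint. Fix an atom of $\mathcal F$. It determines all symbols leaving $I$ up to round $t$, and hence the sets $\Omega_{e_i}(t_i)$.

Consider a vector $b$ with the prescribed restriction to $I$. If the entering symbols have their prescribed values before a round $\tau\le t$, then so do the leaving symbols. By (3), the symbol on $e_i$ in round $\tau\le t_i$ then has its prescribed value exactly if $b|_{V_{e_i}}$ satisfies the $\tau$-th condition defining $\Omega_{e_i}(t_i)$. By induction, $b$ lies in the atom if and only if $b|_{V_{e_i}}\in\Omega_{e_i}(t_i)$ for all $i$. The atom is thus a product set, on which $b|_{V_{e_i}}$ is uniform in $\Omega_{e_i}(t_i)$. □

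For $e=(u,w)$, the variable $m_e^r(t)$ is measurable with respect to $\mathcal T_e(t)\subseteq\mathcal F_{\{w\}}(t)$. The lemma with $I=\{w\}$ gives

$$m_e^r(t)=\mathbb E[Z_e^r\mid\mathcal T_e(t)], \tag{4}$$

so $m_e^r$ is a martingale starting at 0. We average its moments over the $3n$ links:

$$\alpha_r(t)=\Big(\frac1{3n}\sum_e\mathbb E\,m_e^r(t)^2\Big)^{1/2},\qquad\beta_r(t)=\Big(\frac1{3n}\sum_e\mathbb E\,m_e^r(t)^4\Big)^{1/4}.$$

Both quantities are nondecreasing in $t$, and $\alpha_r(t)\le\beta_r(t)\le3^{1/4}$.

The second lemma bounds what is learned during a period with few messages, including what is learned from silence.

**Lemma 2.2.2** *If the rounds $t'+1,\dots,t$ together contribute at most $p$ to the load, then*

$$\alpha_r(t)\le\alpha_r(t')+4p^{1/4}\beta_r(t).$$

*Proof* Fix a link $e$ and put $D=m_e^r(t)-m_e^r(t')$. Let $F$ be the event that $e$ or $\bar e$ carries a message in these rounds. We first condition on an atom of $\mathcal T_e(t')$, writing $\mathbb E'$ for the conditional expectation and $\pi$ for the conditional probability of $F$.

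Outside $F$ the transcript is determined, so $D$ equals a constant $d$ there. Since $\mathbb E'D=0$, we have $(1-\pi)d=-\mathbb E'[D1_F]$. If $\pi\le1/2$, the Cauchy–Schwarz inequality gives

$$(1-\pi)d^2\le\frac{\pi}{1-\pi}\,\mathbb E'[D^21_F]\le\mathbb E'[D^21_F],$$

and therefore

$$\mathbb E'D^2\le2\,\mathbb E'[D^21_F]\le2\sqrt{\pi\,\mathbb E'D^4}.$$

For $\pi>1/2$ the inequality between the outer terms follows from $\mathbb E'D^2\le\sqrt{\mathbb E'D^4}$.

We now average over atoms and links. The average of $\pi$ is at most $2p$, and that of $D^4$ is at most $16\beta_r(t)^4$. By Cauchy–Schwarz, the average of $D^2$ is at most $8\sqrt{2p}\,\beta_r(t)^2$. The triangle inequality completes the proof. □

The third lemma bounds fourth moments by moments at a smaller distance. We use Burkholder's inequalities [6]: a real martingale $Y$ with $Y_0=0$ and quadratic variation $[Y]_t=\sum_{\tau\le t}(Y_\tau-Y_{\tau-1})^2$ satisfies

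$$\mathbb E\,Y_t^4\le81\,\mathbb E\,[Y]_t^2\qquad\text{and}\qquad\mathbb E\,[Y]_t^2\le81\,\mathbb E\,Y_t^4. \tag{5}$$

**Lemma 2.2.3** *Let $j=40$. For $j\le r\le\rho$ and $0\le t<M$ we have*

$$\beta_r(t+1)\le7\alpha_{r-j}(t)+\tfrac14\beta_{r-j}(t).$$

*Proof* Fix $e=(u,w)$, and let $I$ be the ball of radius $j-1$ around $u$. Let $J$ be the set of the $2^j$ links that enter $I$ from nodes of $V_e$. With fixed signs we have $Z_e^r=2^{-j/2}\sum_{e'\in J}\pm Z_{e'}^{r-j}$, so Lemma 2.2.1 gives

$$\mathbb E[Z_e^r\mid\mathcal F_I(t)]=2^{-j/2}\sum_{e'\in J}\pm m_{e'}^{r-j}(t). \tag{6}$$

The variable $m_e^r(t+1)$ depends only on $\sigma_e^1,\dots,\sigma_e^{t+1}$ and $\sigma_{\bar e}^1,\dots,\sigma_{\bar e}^t$. By (4) it is the conditional expectation of $Z_e^r$ given these symbols. They are $\mathcal F_I(t)$-measurable, so by Jensen's inequality its fourth moment is at most that of (6).

Now reveal the symbols entering $I$ round by round, and within each round one link at a time. By Lemma 2.2.1, the conditional expectations of $Z_e^r$ along this filtration start at 0, and each step changes at most one summand of (6). Their quadratic variation is therefore $2^{-j}\sum_{e'\in J}[m_{e'}^{r-j}]_t$.

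For a node $a$, let $W_a$ be the sum of $[m_{e'}^{r-j}]_t$ over the three links $e'$ leaving $a$. Let $P$ be the symmetric matrix that averages over the $3\cdot2^{j-1}$ nodes at distance $j$. The quadratic variation is at most $\frac32(PW)_u$. Applying (5) and averaging over $e$ gives

$$\beta_r(t+1)^4\le\frac{729}{4}\cdot\frac1n\,\mathbb E\|PW\|^2. \tag{7}$$

Let $A_G$ be the unsigned adjacency matrix, and let $U_i$ be the Chebyshev polynomials of the second kind. The recurrence for non-backtracking walks yields the standard identity (cf. [1])

$$3\cdot2^{j-1}P=2^{j/2}\big(U_j-\tfrac12U_{j-2}\big)\big(A_G/\sqrt8\big).$$

Since $|U_i|\le i+1$ on $[-1,1]$, the norm of $P$ on vectors of mean zero is at most $\lambda=(j+1)2^{-j/2}=41\cdot2^{-20}$. With $\overline W=\frac1n\sum_aW_a$ we get

$$\frac1n\|PW\|^2\le\overline W^2+\frac{\lambda^2}{n}\|W\|^2.$$

By (3), $W_a$ depends only on bits within distance $\rho+1$ of $a$. Thus $W_a$ and $W_{a'}$ are independent if $\operatorname{dist}(a,a')>2\rho+2$. Balls of radius $2\rho+42$ are trees, so a ball of radius $2\rho+2$ has at most $2^{-40}n\le\lambda^2n$ nodes. It follows that $\operatorname{Var}\overline W\le\frac{\lambda^2}{n}\mathbb E\|W\|^2$.

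Finally, $\mathbb E\overline W=3\alpha_{r-j}(t)^2$, and (5) gives $\frac1n\mathbb E\|W\|^2\le729\beta_{r-j}(t)^4$. Inserting these estimates in (7), we obtain

$$\beta_r(t+1)^4\le\frac{729}{4}\Big(9\alpha_{r-j}(t)^4+1458\lambda^2\beta_{r-j}(t)^4\Big)\le7^4\alpha_{r-j}(t)^4+4^{-4}\beta_{r-j}(t)^4 .$$

Taking fourth roots proves the claim. □

We equip random vectors $Y\in\mathbb C^V$ with the Hilbert norm $\|Y\|_{\mathrm E}=(\frac1n\mathbb E\|Y\|^2)^{1/2}$. The map $\Pi$ given by $(\Pi Y)_v=\mathbb E[Y_v\mid\mathcal F_{\{v\}}(M)]$ is the orthogonal projection onto the space of all outputs that the agents can compute at the end of the protocol. We write $Z^r=(Z_v^r)_{v\in V}$ and $C_0=10^{12}$.

**Theorem 2.2.4** *Under Assumptions 2.1.3, every deterministic protocol with range $\rho$ and load at most $K$ satisfies*

$$\|\Pi Z^r\|_{\mathrm E}\le4\cdot2^{(C_0K-r)/40}\quad\text{for } 1\le r\le\rho.$$

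*Proof* Define the nondecreasing quantities

$$\alpha(t)=\max\Big\{1,\max_{0\le r\le\rho}2^{r/40}\alpha_r(t)\Big\},\qquad\beta(t)=\max_{0\le r\le\rho}2^{r/40}\beta_r(t).$$

The terms of $\beta(t+1)$ with $r<40$ are less than 3. Applying Lemma 2.2.3 to the others gives $\beta(t+1)\le14\alpha(t)+\frac12\beta(t)$. Since $\beta(t)\le\beta(t+1)$, every round satisfies

$$\beta(t+1)\le28\alpha(t)\qquad\text{and hence}\qquad\alpha(t+1)\le28\alpha(t). \tag{8}$$

Let $p_0=224^{-4}$. If the rounds $t'+1,\dots,t$ contribute at most $p_0$ to the load, then Lemma 2.2.2 and $\beta(t)\le28\alpha(t)$ give $\alpha(t)\le\alpha(t')+\frac12\alpha(t)$. Thus

$$\alpha(t)\le2\alpha(t'), \tag{9}$$

however long the period is.

Partition the rounds greedily into blocks. Each block consists of a longest, possibly empty, period contributing at most $p_0$, followed by one further round if any remains. A block that includes this further round contributes more than $p_0$, so there are at most $K/p_0$ such blocks. From $\alpha(0)=1$, (8), and (9) we conclude that

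$$\alpha(M)\le2\cdot56^{K/p_0}\le2\cdot2^{C_0K/40}.$$

By Lemma 2.2.1, $(\Pi Z^r)_v=3^{-1/2}\sum_e\pm m_e^{r-1}(M)$, where $e$ runs over the three links entering $v$. Hence $\|\Pi Z^r\|_{\mathrm E}\le\sqrt3\,\alpha_{r-1}(M)\le\sqrt3\cdot2^{-(r-1)/40}\alpha(M)$. □

## 3 Application to distributed convex optimization

From now on $c$ and $C$ denote positive absolute constants whose values may change. In [12] the variables are restricted to a product of compact convex sets. For each family of problems below, we take a box that contains the origin and all $2^n$ possible solutions in its interior, and we omit it from the notation.

### 3.1 Linear systems whose solutions depend on distant data

Let $0<\delta\le2^{-7}$ and $q=1-\delta$, so that $q\ge2^{-1/80}$. We consider the matrix

$$H_\zeta=(1+\zeta^2)I-\frac{\zeta}{\sqrt2}\,S$$

in two cases.

(a) Let $\zeta=q$, and choose the signs so that $\lambda_{\max}(S)\le2\sqrt2$. By Marcus, Spielman, and Srivastava [11], every 3-regular graph has such a signing. Then $\delta^2I\preceq H_q\preceq5I$.

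(b) Let $\zeta=\mathrm iq$, with arbitrary signs. Then $H_\zeta$ is normal, and its eigenvalues have real part $1-q^2\ge\delta$.

In both cases

$$\|H_\zeta^{-1}\|\,\big(\delta^2+\delta|1-\zeta^2|\big)\le3. \tag{10}$$

**Lemma 3.1.1** *Let Assumptions 2.1.3 hold with $\rho\ge4C_0K+12/\delta$. In both cases, the output $\hat x\in\mathbb C^V$ of every protocol with range $\rho$ and load at most $K$ satisfies*

$$\mathbb E\|\hat x-H_\zeta^{-1}b\|^2\ge2^{-27}e^{-16C_0\delta K}\,\mathbb E\|H_\zeta^{-1}b\|^2 .$$

*Proof* By Markov's inequality, the load given the seed is at most $2K$ with probability at least $1/2$. Fix such a seed.

The vectors $Z^0=b,Z^1,\dots,Z^\rho$ are orthonormal for $\|\cdot\|_{\mathrm E}$, and counting paths gives

$$SZ^0=\sqrt3Z^1,\qquad SZ^1=\sqrt3Z^0+\sqrt2Z^2,\qquad SZ^r=\sqrt2\,(Z^{r-1}+Z^{r+1})\quad(2\le r<\rho). \tag{11}$$

Put $\gamma=\sqrt{2/3}\,(1-\zeta^2/2)\neq0$. After multiplying all outputs by $\gamma$, we may take $x^*=\gamma H_\zeta^{-1}b$ as the target. We approximate it by a truncation of the Green function of the infinite tree. Set

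$$R=\lceil4C_0K\rceil+800,\qquad R'=R+\lceil3/\delta\rceil,\qquad\nu=(1-q^2)^{-1/2}\ge1.$$

Then $R'+2/\delta+1\le\rho$ and $q^{R'-R}\le e^{-3}<0.05$.

Let $\chi(t)$ equal $1$, $1-t^2/2$, $(2-t)^2/2$, and $0$ on $(-\infty,0]$, $[0,1]$, $[1,2]$, and $[2,\infty)$, respectively. Its derivative is bounded by 1 and is 1-Lipschitz. With $\chi_r=\chi(\delta(r-R'))$ define

$$\bar x=\sqrt{2/3}\,Z^0+\sum_{r\ge1}\chi_r\zeta^rZ^r,$$

which satisfies $\|\bar x\|_{\mathrm E}\le\nu$. From (11) we obtain

$$H_\zeta\bar x-\gamma b=\sum_{r\ge R'}\zeta^r\Big[(2\chi_r-\chi_{r-1}-\chi_{r+1})+(1-\zeta^2)(\chi_{r+1}-\chi_r)\Big]Z^r.$$

The bracket has modulus at most $\delta^2+\delta|1-\zeta^2|$. By (10),

$$\|\bar x-x^*\|_{\mathrm E}\le3\nu q^{R'}\le0.15\,\nu q^R,\qquad\|x^*\|_{\mathrm E}\le2\nu. \tag{12}$$

Next consider the distant part $Y=\sum_{R\le r<R'}\zeta^rZ^r$ of $\bar x$. It satisfies $\|Y\|_{\mathrm E}\ge0.99\,\nu q^R$ and $\langle Y,\bar x\rangle_{\mathrm E}=\|Y\|_{\mathrm E}^2$. Theorem 2.2.4 with load $2K$ gives

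$$\|\Pi Y\|_{\mathrm E}\le240\,q^R\,2^{(2C_0K-R)/40}\le240\,q^R\,2^{-10}\,2^{-R/80}\le\tfrac14q^{2R}.$$

The vector $Y-\Pi Y$ is orthogonal to $\hat x$ and has norm at most $\|Y\|_{\mathrm E}$. Therefore

$$\|\bar x-\hat x\|_{\mathrm E}\ge\frac{|\langle Y-\Pi Y,\bar x\rangle_{\mathrm E}|}{\|Y\|_{\mathrm E}}\ge\|Y\|_{\mathrm E}-\frac{\nu\|\Pi Y\|_{\mathrm E}}{\|Y\|_{\mathrm E}}\ge(0.99-0.26)\,\nu q^R.$$

Together with (12), this gives $\|\hat x-x^*\|_{\mathrm E}\ge\frac12\nu q^R\ge\frac14q^R\|x^*\|_{\mathrm E}$. Moreover, $q^R\ge q^{801}q^{4C_0K}\ge2^{-11}e^{-8C_0\delta K}$. Squaring and averaging over the seed proves the lemma. □

### 3.2 Smooth convex problems

In this subsection each agent controls one scalar variable, the network is the IDG of $f$, and $x^*$ is the minimizer of $f$. Each agent knows its own partial derivative as a function.

**Theorem 3.2.1** *Let $\kappa\ge10^5$ and $M\ge1$. There are a 3-regular network with at most $2^{C(M+\sqrt\kappa)}$ agents and a positive definite matrix $H$ with condition number at most $\kappa$ such that the following holds for $f(x)=\frac12x^THx-b^Tx$ with uniformly random private bits $b_v$. Every protocol with $M$ rounds and load $K$ satisfies*

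$$\mathbb E\|\hat x-x^*\|^2\ge c\,e^{-CK/\sqrt\kappa}\,\mathbb E\|x^*\|^2.$$

*In particular, the relative mean square error $\epsilon$ requires $K\ge C^{-1}\sqrt\kappa\,\ln(c/\epsilon)$.*

*Proof* Take $\delta=\sqrt{5/\kappa}$, $\rho=\lceil4C_0M+12/\delta\rceil$, a graph satisfying (2), and $H=H_q$ from case (a). The IDG of $f$ is $G$, and $x^*=H^{-1}b$. Since $K\le M\le\rho$, Lemma 3.1.1 applies. □

This order is attained by periodic communication when Nesterov's scheme is restarted every $O(\sqrt\kappa)$ iterations.

For the objective value we prove a bound with an additional parameter $s$, which is needed in section 4. The case $s=1$ is the counterpart of the convergence theorem for the DNA-EC.

**Theorem 3.2.2** *Let $K\ge1$, and let $M,s\ge1$ be integers. There are a network of degree at most three with at most $s\,2^{C(K+M/s)}$ agents and a random convex quadratic function $f$ with this IDG such that every protocol with $M$ rounds and load at most $K$ satisfies*

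$$\mathbb E\big[f(\hat x)-f(x^*)\big]\ge c\,\frac{L\,\mathbb E\|x^*\|^2}{(sK)^2}.$$

*The Hessian of $f$ is fixed, $L=5$ is a Lipschitz constant of $\nabla f$, and each agent has at most one private bit.*

*Proof* Take $\delta=1/(16C_0K)$, $\rho=\lceil M/s+196\,C_0K\rceil$, a graph $G$ satisfying (2), and the signs of case (a). Replace each edge $uw$ by a path with $s$ edges. Give one of them the sign $S_{uw}$ and the others the sign $+1$, and denote these signs by $S'$. The new network has at most $2sn$ agents, and the added agents have no private data. With $\theta=q/\sqrt2$, let

$$f(x)=\frac\theta2\sum_{\text{edges }aa'}(x_a-S'_{aa'}x_{a'})^2+\frac1s\sum_{v\in V}\Big(\frac{1+q^2-3\theta}{2}\,x_v^2-b_vx_v\Big).$$

Fix $x_V=x|_V$. The minimum over the added variables is attained by linear interpolation along each path, up to signs, and the path for $uw$ then contributes $\frac{\theta}{2s}(x_u-S_{uw}x_w)^2$. The minimum therefore equals $\frac1s(\frac12x_V^TH_qx_V-b^Tx_V)$.

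It follows that the quadratic part of $f$ is nonnegative, so $f$ is convex, and that

$$x_V^*=H_q^{-1}b,\qquad\|x^*\|^2\le3s\|x_V^*\|^2,\qquad f(\hat x)-f(x^*)\ge\frac{\delta^2}{2s}\|\hat x_V-x_V^*\|^2. \tag{13}$$

Since $1+q^2-3\theta=(q-1/\sqrt2)(q-\sqrt2)<0$, the Hessian has norm at most $6\theta\le5$.

The given protocol sends at most $3nsK$ messages in expectation. On each path, choose an edge with the least expected number of messages, counting both directions. Let agent $v\in V$ simulate all agents between itself and its three chosen edges. This yields a protocol on $G$ with load at most $K$. Its range is $\rho$, because information needs $s$ rounds to pass from one node of $V$ to the next.

Lemma 3.1.1 gives $\mathbb E\|\hat x_V-x_V^*\|^2\ge2^{-27}e^{-1}\mathbb E\|x_V^*\|^2$. The claim follows from (13). □

### 3.3 Separable problems with coupling constraints

The DPCA-EC treats problems of the form

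$$\min\Big\{\Phi(x)=\sum_v\Phi_v(x_v)\ :\ Ax=b\Big\}. \tag{14}$$

As in the power flow application of [12], let each agent own one constraint, which involves only its own variables and those of its neighbors. We denote the solution by $x^*$ and the optimal multiplier by $\mu^*$.

**Theorem 3.3.1** *Let $K,M\ge1$. There are a 3-regular network with at most $2^{C(K+M)}$ agents and a problem (14) with $x_v\in\mathbb R^2$, $\Phi_v(x_v)=\frac12\|x_v\|^2$, and uniformly random private bits $b_v$ such that every protocol with $M$ rounds and load at most $K$ satisfies*

$$\mathbb E\Big[\Phi(\hat x)-\Phi(x^*)+\|\mu^*\|\,\|A\hat x-b\|\Big]\ge\frac cK\,\|A\|\;\mathbb E\big[\|x^*\|\,\|\mu^*\|\big].$$

*Proof* Choose $\delta$, $\rho$, $G$, $S$, and $\theta$ as in the previous proof with $s=1$. Write $x_v=(w_v,z_v)$ and let $Ax=(1-q^2)w+\theta Sz$, so that $\|A\|\le3$. The solution is $x^*=-A^T\mu^*$ with

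$$\mu^*=-\big((1-q^2)^2I+\theta^2S^2\big)^{-1}b.$$

Hence $\|x^*\|\ge\delta\|\mu^*\|$, and

$$w^*+\mathrm iz^*=\big((1-q^2)I-\mathrm i\theta S\big)^{-1}b=H_{\mathrm iq}^{-1}b.$$

Case (b) of Lemma 3.1.1, applied to $\hat w+\mathrm i\hat z$, gives

$$\mathbb E\|\hat x-x^*\|^2\ge2^{-27}e^{-1}\,\mathbb E\|x^*\|^2\ge2^{-27}e^{-1}\delta\,\mathbb E\big[\|x^*\|\,\|\mu^*\|\big].$$

It remains to use the identity $\Phi(\hat x)-\Phi(x^*)+\langle\mu^*,A\hat x-b\rangle=\frac12\|\hat x-x^*\|^2$. □

Thus accuracy $\epsilon$ relative to $\|A\|\,\|x^*\|\,\|\mu^*\|$ requires load $\Omega(1/\epsilon)$ if the number of rounds does not depend on the network size. This is the dependence on $\epsilon$ of the iteration bound for the DPCA-EC. That bound is stated in terms of the sizes of the feasible sets, and we make no claim about the dependence on them.

## 4 Trade-off between rounds and messages

We say that a protocol *has accuracy $k$* on a class of problems if it achieves $\mathbb E[f(\hat x)-f(x^*)]\le L\|x^*\|^2/k^2$ for each of them. With the prox-function $\frac12\|x\|^2$ and periodic communication, Nesterov's scheme has accuracy $k$ with $O(k)$ rounds and load $O(k)$ [12, 14].

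**Theorem 4.0.1** *Let $N\ge k\ge1$ and $K\ge1$. Suppose that every network with at most $N$ agents and degree at most three admits a protocol with $M$ rounds, load at most $K$, and accuracy $k$ for the convex quadratic functions with this IDG and $L=5$. Then*

$$K\ge c\,k\,\min\Big\{1,\ \frac{\log_2(N/k)}{k+M}\Big\}.$$

*Proof* Choose $c'\in(0,1]$ such that $c'^2$ is smaller than the constant $c$ of Theorem 3.2.2. If $K>c'k$, there is nothing to prove. Otherwise let $s=\lfloor c'k/K\rfloor$, so that $c'k/(2K)\le s\le k$.

Since $sK\le c'k$, accuracy $k$ is impossible on the network of Theorem 3.2.2. This network must therefore have more than $N$ agents, which gives

$$\log_2(N/k)\le C\Big(K+\frac Ms\Big)\le\frac{2C}{c'}\cdot\frac{K(k+M)}{k}.\qquad\square$$

The number of rounds has to enter this bound. The next proposition is a consequence of the cover construction of Awerbuch and Peleg [4], and we include their argument for completeness. It uses messages large enough to hold the private data of many agents.

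**Proposition 4.0.2** *On a connected network with $N\ge2$ agents, the outputs of any protocol with $k$ rounds can be computed in $2k(2\log_2N+3)$ rounds with load at most 4.*

*Proof* Let $U$ be the set of agents not yet served, initially all of them. Choose $v\in U$, and put $Y_0=\{v\}$ and $Y_{i+1}=\{u\in U:\operatorname{dist}(u,Y_i)\le2k\}$. Let $B_i$ be the set of agents within distance $k$ of $Y_i$. The first $i$ with $|B_{i+1}|\le2|B_i|$ is at most $\log_2N$. Declare $B_{i+1}$ a cluster that serves $Y_{i+1}$, remove $Y_{i+1}$ from $U$, and repeat.

The remaining agents of $U$ have distance more than $2k$ from $Y_i$. The sets $B_i$ of different clusters are therefore disjoint, and the cluster sizes sum to at most $2N$. Each cluster has a spanning tree with root $v$ and depth at most $2k(i+1)+k$.

Collect the private data of each cluster at its root. The root can then compute the outputs of the agents it serves and send them back along the tree. Messages that use the same link in the same round are merged. In total at most $4N$ messages are sent, and there are at least $N$ links. □

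Applied to Nesterov's scheme, the proposition gives accuracy $k$ with load 4 in $O(k\log N)$ rounds. By Theorem 4.0.1, load 4 requires $\Omega(k\log N)$ rounds in the worst case if $k$ is sufficiently large and $N\ge k^2$. If one insists on $O(k)$ rounds instead, the load must be $\Omega(\min\{k,\log(N/k)\})$ whenever this minimum is sufficiently large.

**Remark 4.0.3** *Every planar graph has a family of connected clusters of radius $O(k)$ such that each ball of radius $k$ lies in a cluster and each node lies in $O(1)$ clusters [7]. On planar networks, the same simulation therefore achieves $O(k)$ rounds and load $O(1)$ at the same time. So the lower bound depends on the geometry of the network and not only on its degree.*

### 4.1 Conclusions

On networks of degree three, no method whose number of rounds is independent of the network size improves the worst-case message count of Nesterov's scheme by more than a constant factor. This covers all choices of thresholds, prediction at the receiver, randomization, relaying, and coding by timing. We also obtained a bound of order $1/\epsilon$ for separable problems with coupling constraints, and we showed that a constant load costs a logarithmic factor in the number of rounds.

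Our constants are very large, and the full lower bound uses networks of exponential size. The results therefore do not limit the savings on a given power network. The best constant factor remains open, as does the exact trade-off between the two ends described in this section.

## References

1. Alon, N., Benjamini, I., Lubetzky, E., Sodin, S.: Non-backtracking random walks mix faster. Communications in Contemporary Mathematics **9**, 585–603 (2007)
2. Antunes, D., Hespanha, J.: Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033 (2023)
3. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: Advances in Neural Information Processing Systems (2015)
4. Awerbuch, B., Peleg, D.: Sparse partitions. In: Proceedings of the IEEE Symposium on Foundations of Computer Science, pp. 503–513 (1990)
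5. Bitton, S., Emek, Y., Izumi, T., Kutten, S.: Message reduction in the LOCAL model is a free lunch. arXiv:1909.08369 (2019)
6. Burkholder, D.: Sharp inequalities for martingales and stochastic integrals. Astérisque **157–158**, 75–94 (1988)
7. Busch, C., LaFortune, R., Tirthapura, S.: Sparse covers for planar graphs and graphs that exclude a fixed minor. Algorithmica **69**, 658–684 (2014)
8. Chen, Z., Luo, L., Zhang, Z.: Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599 (2016)
9. Dufoulon, F., Pai, S., Pandurangan, G., Pemmaraju, S., Robinson, P.: The message complexity of distributed graph optimization. arXiv:2311.14811 (2023)
10. Kushilevitz, E., Nisan, N.: Communication Complexity. Cambridge University Press (1997)
11. Marcus, A., Spielman, D., Srivastava, N.: Interlacing families I: Bipartite Ramanujan graphs of all degrees. Annals of Mathematics **182**, 307–325 (2015)
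12. Meinel, M., Ulbrich, M., Albrecht, S.: A class of distributed optimization methods with event-triggered communication. Computational Optimization and Applications **57**, 517–553 (2014)
13. Morgenstern, M.: Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. Journal of Combinatorial Theory, Series B **62**, 44–62 (1994)
14. Nesterov, Y.: Smooth minimization of non-smooth functions. Mathematical Programming **103**, 127–152 (2005)
15. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming **185**, 1–35 (2021)
16. Pandurangan, G., Peleg, D., Scquizzato, M.: Message lower bounds via efficient network synchronization. Theoretical Computer Science **810**, 82–95 (2020)
17. Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L.: Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: Proceedings of the International Conference on Machine Learning (2017)
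18. Tsitsiklis, J., Luo, Z.Q.: Communication complexity of convex optimization. Journal of Complexity **3**, 231–243 (1987)
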